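# Optimal Exponential Error Convergence in Data Classification with Random Features: Sharp Numbers of Labels and Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a low-noise condition with margin $\delta$, Gaussian-kernel classifiers built from random features (RFs) have an excess error that decays exponentially in the number of labels. Yamasaki and Sonoda (2021) reach excess error $\epsilon$ with about $(B/\delta)^4\log(1/\epsilon)$ labels and $O(d\log(d/\epsilon))$ optimized RFs. Here $B$ bounds the kernel norm of the regression function, and $d$ is the degree of freedom. We determine the optimal values of both counts in fixed dimension, under weaker assumptions. For small $\delta$ and $\epsilon$, the minimax number of labels is $(2+o(1))\,\Gamma\delta^{-2}\log(1/\epsilon)$, where $\Gamma=(B/\delta)^{\Theta(1/\log\log(B/\delta))}$ is given by an extremal problem. The optimal number of RFs is $(1/2+o(1))\,d$, independently of $\epsilon$. A one-pass classical algorithm attains this number of RFs and comes within a factor $4+o(1)$ of the minimax number of labels.

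## 1. Introduction

*Background.* — Random features (Rahimi and Recht, 2007) replace a kernel classifier on $\mathbb R^D$ by a trigonometric sum

$$
\hat f_{v,\alpha}(x)=\sum_{m=0}^{M-1}\big(\alpha_{2m}\cos(v_m\cdot x)+\alpha_{2m+1}\sin(v_m\cdot x)\big). \tag{1}
$$

The frequencies $v_m$ are chosen without labels, and the coefficients are fitted to $N$ labeled examples. The two resources of interest are therefore $M$ and $N$. Bach (2017) showed that sampling frequencies by their leverage scores reduces $M$ to the degree of freedom $d(\lambda)$, up to a logarithm. Such features are called *optimized RFs*. Yamasaki et al. (2020) gave a quantum algorithm for sampling them.

Suppose that the regression function $f^*(x)=\mathbb E[Y\mid X=x]$ satisfies $|f^*|>\delta$. Then every estimate within uniform distance $\delta$ of $f^*$ classifies optimally, and the excess error can decay exponentially in $N$ (Koltchinskii and Beznosova, 2005; Audibert and Tsybakov, 2007). Such decay is known for kernel stochastic gradient descent (Pillaud-Vivien et al., 2018; Nitanda and Suzuki, 2019) and for conventional RFs (Yashima et al., 2021).

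For optimized RFs, Sun et al. (2018) proved polynomial rates, and Yamasaki and Sonoda (2021) proved exponential ones. The main theorem of the latter work concerns the Gaussian kernel and a target of kernel norm $B$. Up to powers of arbitrarily small degree, it reaches excess error $\epsilon$ with

$$
\lambda\approx\frac{\delta^2}{B^2},\qquad M=O\Big(d(\lambda)\log\frac{d(\lambda)}\epsilon\Big),\qquad N=O\Big(\frac{B^4}{\delta^4q_{\min}^2}\log\frac1\epsilon\Big), \tag{2}
$$

where $q_{\min}$ is the smallest sampling weight among the chosen features.

*Problem and results.* — The bounds (2) leave open how many labels and features the task really needs. We answer both questions for fixed $D$ as $b=B/\delta\to\infty$. The input density need only be bounded above on a bounded set. We assume no lower bound on it and no regularity of its support.

1. (Theorem 2.) The number of RFs can be reduced to $M=(1/2+o(1))\,d(\delta^2/B^2)$. This removes both the logarithmic oversampling and the dependence on $\epsilon$.

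2. (Theorem 2.) With these features, $N=O\big(\Gamma(b)\,\delta^{-2}(M+\log(1/\epsilon))\big)$ labels suffice, where $\Gamma(b)=b^{o(1)}$ is defined in (4). Compared with (2), $\delta^{-4}$ becomes $\delta^{-2-o(1)}$, the factor $B^4$ becomes subpolynomial, and $q_{\min}$ disappears.

3. (Theorems 2 and 3.) Both counts are optimal for small $\epsilon$. The constant $1/2$ in $M$ cannot be lowered. The minimax number of labels, over all classifiers, is $(2+o(1))\,\Gamma(b)\,\delta^{-2}\log(1/\epsilon)$.

4. (Proposition 5.) We have $\log\Gamma(b)=\Theta(\log b/\log\log b)$, so no polylogarithm can replace $\Gamma$. On intervals, simplices and other cones, we find the exact constant in this estimate.

The closest results on $N$ concern full kernel methods. Cabannes et al. (2021) and Vigogna et al. (2022) convert pointwise or uniform concentration into exponential rates. Fischer and Steinwart (2020) and Dommel and Lakshmanan (2025) give uniform bounds for kernel ridge regression. On a fixed regular domain with density bounded below, these tools already lead to the order $\delta^{-2-o(1)}$, and we do not claim that order as new for full kernel methods. Our contributions are the exact factor $\Gamma$ with its leading constant, uniformity over arbitrary supports, the lower bounds, and the simultaneous optimality of $M$.

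*Implications for quantum machine learning.* — Isogai et al. (2026) gave a polynomial-time classical counterpart of the quantum sampler. That result changes the cost of sampling but leaves the counts in (2) as they are. Our algorithm accepts optimized RFs for every $\lambda\ge b^{-3}$, and it also accepts conventional RFs. In fixed dimension, the optimal counts therefore require neither a quantum sampler nor unlabeled data. We also show that quantum superpositions of labeled examples can save at most a factor $2+o(1)$ in $N$. Our constants depend on $D$, and we make no claim about growing dimension.

## 2. Setting of Classification with Random Features

Let $(x_i,y_i)_{i=1}^N$ be independent samples from a distribution $\rho$ on $\mathbb R^D\times\{\pm1\}$. Its input marginal is $\rho_{\mathcal X}$, with support $\mathcal X_\rho$. We write $\|\cdot\|_\rho$ for the norm of $L^2(\rho_{\mathcal X})$ and $\|\cdot\|_S$ for the supremum norm on a set $S$. With $\operatorname{sign}0=1$, the excess classification error is

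$$
\mathcal R(f)-\mathcal R^*=\mathbb E\big[|f^*(X)|\,\mathbf 1\{\operatorname{sign}f(X)\ne\operatorname{sign}f^*(X)\}\big].
$$

The goal is $\mathbb E[\mathcal R(\hat f)-\mathcal R^*]\le\epsilon$.

After rescaling the inputs, the kernel is $k(x,x')=e^{-|x-x'|^2/2}$. Its reproducing kernel Hilbert space (RKHS) is $\mathcal F$, and its spectral measure is $\tau=\mathcal N(0,I_D)$. Let $\Sigma$ be its integral operator on $L^2(\rho_{\mathcal X})$, and put $\varphi_v(x)=e^{iv\cdot x}$. Optimized RFs have the probability law $q_\lambda\,d\tau$, where

$$
d(\lambda)=\operatorname{Tr}\Sigma(\Sigma+\lambda)^{-1},\qquad q_\lambda(v)=\frac{\langle\varphi_v,(\Sigma+\lambda)^{-1}\varphi_v\rangle_\rho}{d(\lambda)}. \tag{3}
$$

We set $q_\infty=1$, which gives conventional RFs.

Fix a convex body $K\subset\{|x|\le R\}$ and a number $A>1$. We make three assumptions.

1. The marginal $\rho_{\mathcal X}$ is supported in $K$ and has density at most $A/\operatorname{vol}K$. The set of such marginals is $\mathcal Q$.
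2. Almost surely $|f^*(X)|>\delta$, where $0<\delta<1$.
3. The regression function has a version $f^*\in\mathcal F$ with $\|f^*\|_{\mathcal F}\le B$.

The resulting class of distributions is $\mathcal P(B,\delta)$. Every distribution allowed by Yamasaki and Sonoda (2021) lies in such a class. As in that work, runtimes ignore the cost of numerical precision.

Put

$$
b=B/\delta,\qquad L=\log b,\qquad d_b=\frac1{D!}\Big(\frac{2L}{\log L}\Big)^D .
$$

Proposition 4 shows that $d(b^{-2})=(1+o(1))d_b$ throughout $\mathcal Q$. The number of labels is governed by the *amplification factors*

$$
\begin{aligned}
\Gamma_\rho(b)&=\sup\{\|g\|_\rho^{-2}:\ \|g\|_{\mathcal F}\le b,\ \|g\|_{\mathcal X_\rho}\ge1\},\\
\Gamma(b)&=\sup\{\|g\|_\rho^{-2}:\ \rho_{\mathcal X}\in\mathcal Q,\ \|g\|_{\mathcal F}\le b,\ \|g\|_K\ge1\}.
\end{aligned} \tag{4}
$$

They measure how small a function can be in mean square while being large at one point. Taking $g=k(x,\cdot)$ shows that $1\le\Gamma_\rho\le\Gamma$.

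Constants $c,C>0$ depend only on $D,K,R,A$ and may change from line to line. Unless stated otherwise, $o(1)$ refers to $b\to\infty$ and is uniform in $\rho,\delta,\epsilon,\lambda$.

## 3. Main Results

Section 3.1 gives the algorithm. Section 3.2 states its guarantees and explains the proofs.

### 3.1 Algorithm

Let $n$ be the smallest even integer that is at least $(1+(\log L)^{-1/4})\,2L/\log L$. Set

$$
\begin{gathered}
M=\#\{a\in\mathbb N^D:|a|\le n,\ |a|\text{ even}\},\qquad M_0=C_0M,\qquad \sigma=e^{-L/\sqrt{\log L}},\\
\ell=\log(e+1/\lambda),\qquad V=2\sqrt{\ell+D+2},\qquad s=\log(2/\epsilon),
\end{gathered}
$$

where $C_0$ is a large absolute integer. Let $\Phi(v)\in\mathbb R^M$ list the monomials $(v/V)^a$ of even degree at most $n$.

> **Algorithm 1.** Classification with selected RFs.
>
> **Input:** $B,\delta,\epsilon$, a parameter $\lambda\in[b^{-3},\infty]$, and $N$ labeled examples.
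>
> 1. Draw $M_0$ frequencies from $q_\lambda d\tau$ and drop those with $|v|>V$. Let $W$ have the rows $\Phi(v)$. Repeat with a fresh batch until $W^\top W\succeq\sigma^2I$.
> 2. While $W$ has more than $M$ rows, delete the row whose removal gives the smallest $\operatorname{Tr}(W^\top W)^{-1}$. Call the remaining frequencies $v_0,\dots,v_{M-1}$.
> 3. Form the map $\Psi$ in (5).
> 4. Find the element $\tilde f$ of smallest RKHS norm in the set $\mathcal C$ in (6).
> 5. **Return** $\hat f_{v,\alpha}=\Psi\tilde f$.

*Selecting RFs.* — Steps 1 and 2 produce frequencies whose sines and cosines reproduce all monomials of degree at most $n$ accurately. Let $W'$ have the entries $(v_m/V)^a$ for odd $|a|<n$, and let $W'^+$ be its pseudoinverse. Define

$$
\psi_a(x)=\frac{(-1)^{\lfloor|a|/2\rfloor}}{V^{|a|}}\times
\begin{cases}\big[W^{-1}(\cos(v_m\cdot x))_m\big]_a,&|a|\text{ even},\\[2pt] \big[W'^+(\sin(v_m\cdot x))_m\big]_a,&|a|\text{ odd},\end{cases}
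\qquad
\Psi f=\sum_{|a|\le n}\partial^af(0)\,\psi_a. \tag{5}
$$

Each $\Psi f$ has the form (1).

*Fitting the coefficients.* — The functions $e_a(x)=e^{-|x|^2/2}x^a/\sqrt{a!}$ form an orthonormal basis of $\mathcal F$ (Steinwart et al., 2006). Let $\mathcal F_m$ be the span of those with $|a|\le m$. Its dimension is $J_m=\binom{m+D}D$, and $\Pi_m$ denotes the orthogonal projection onto it.

Identify a function with its vector of values on the sample, and put $\|h\|_N^2=N^{-1}\sum_ih(x_i)^2$. Let $P$ be the orthogonal projection of $\mathbb R^N$ onto $\Psi\mathcal F_n$. Define

$$
\mathcal C=\{f\in\mathcal F_n:\|\Psi f-Py\|_N\le t\},\qquad t=\sqrt{2/N}\,(\sqrt M+\sqrt s)+\sigma\delta. \tag{6}
$$

This set is nonempty, closed and convex. Its minimum-norm element is either zero or a ridge regression solution, with the ridge parameter determined by a monotone scalar equation. This is the discrepancy principle of Morozov (1966). It replaces the stochastic gradient descent behind (2).

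To identify the exact minimax constant, we also use the following *pointwise rule*:

$$
\text{predict }+1\text{ at }x\iff f(x)\ge(1-\sigma)\delta\ \text{ for some }f\in\mathcal C\text{ with }\|f\|_{\mathcal F}\le B. \tag{7}
$$

### 3.2 Generalization Property, Optimality and Runtime

The following summary is stated formally as Theorems 2 and 3 at the start of the Appendices.

**Theorem 1 (Informal. Optimal numbers of RFs and labels).** *Algorithm 1 achieves expected excess error at most $\epsilon$ on $\mathcal P(B,\delta)$ with*

$$
M=\big(\tfrac12+o(1)\big)\,d(\delta^2/B^2),\qquad N=O\Big(\frac{\Gamma(b)}{\delta^2}\Big(M+\log\frac1\epsilon\Big)\Big).
$$

*Now fix $B$, let $\delta\to0$, and suppose that $\log(1/\epsilon)\ge L^{D+1}$. Then this $M$ is optimal up to a factor $1+o(1)$ among frequencies chosen without labels. The minimax number of labels is*

$$
N^*=(2+o(1))\,\frac{\Gamma(b)}{\delta^2}\log\frac1\epsilon ,
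$$

*and Algorithm 1 needs at most $(4+o(1))N^*$.*

The size of $\Gamma$ is controlled by

$$
\kappa=\operatorname{arccosh}\frac{1+\theta}{1-\theta},\qquad\theta=(1-1/A)^{1/D}.
$$

For every $K$ we have $\Gamma(b)\le b^{(4\kappa+o(1))/\log\log b}$, with equality when $K$ is a cone. For example, on an interval with $A=2$,

$$
N^*=\delta^{-2}\log(1/\epsilon)\cdot b^{(4\log(3+2\sqrt2)+o(1))/\log\log b}.
$$

The lower bounds are minimax statements, so their hard marginals vary with $\delta$. The upper bound holds with $\Gamma_\rho$ in place of $\Gamma$, and the algorithm does not need to know $\Gamma_\rho$. On regular supports with density bounded below, $\Gamma_\rho=O(d_b^2)$ is only polylogarithmic.

*Runtime.* — Step 1 draws $O(M)$ frequencies in expectation. One pass over the data accumulates the Gram matrix of the $2M$ features and their correlations with the labels. Everything else is linear algebra in dimension $O(M)$ and a scalar root search. With $\lambda=\infty$, the total runtime is

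$$
O\big(NM(M+D)\big)+\operatorname{poly}(M)=\delta^{-2}\,b^{o(1)}\log(2/\epsilon).
$$

For comparison, the training cost $NMD$ associated with (2) is of order $b^{4+o(1)}q_{\min}^{-2}\log^2(1/\epsilon)$. Our memory use and prediction time do not depend on $\epsilon$.

*Proof techniques.* — The proof has four parts.

- **Extrapolation.** The Remez inequality of Brudnyi and Ganzburg (1973) replaces Sobolev embedding. It controls a function on all of $K$ from its values on any set of positive volume, so labels in the bulk determine the sign on arbitrarily rare components. Demanet and Townsend (2019) and Batenkov et al. (2019) study related extrapolation problems. See Appendix A.

- **Certified features.** Step 1 checks its own success, so sampling contributes nothing to $\epsilon$. The same frequencies serve for even and odd monomials, which gives the factor $1/2$. Taylor expansions and polynomial exactness were used for kernel features by Cotter et al. (2011) and Dao et al. (2017). The deletion rule comes from de Hoog and Mattheij (2007) and Avron and Boutsidis (2013). See Appendix B.

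- **No loss in the norm bound.** The quantity (4) is an inverse modulus of continuity in the sense of Donoho (1994). The minimum-norm choice keeps the estimation error in the RKHS ball of radius $B$, rather than $2B$. As a result, the upper and lower bounds involve $\Gamma$ at exactly the same argument. See Appendices C and D.

- **Hard instances with a margin.** An extremal function for (4) is nearly zero on most of the data, so it violates the low-noise condition. We add a common function of negligible norm to both hypotheses. This restores the margin without asymptotically changing the information in a label. See Appendices E and F.

## 4. Conclusion

In fixed dimension, we have found the numbers of labels and RFs needed for exponential error convergence with the Gaussian kernel, including their leading constants. A single classical algorithm improves both counts in (2) under weaker assumptions. Our asymptotics in $B/\delta$ are slow, and we have not optimized the threshold at which they apply. Two questions remain open: whether an equally fast RF algorithm can remove the factor $4$ in the number of labels, and what happens when $D$ grows.

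## Appendices

Appendix A estimates $d(\lambda)$ and $\Gamma$. Appendix B analyzes the features, and Appendix C passes from the empirical norm to the supremum norm. Appendix D proves Theorem 2. Appendices E and F prove Theorem 3.

**Theorem 2 (Generalization property).** *There is a constant $b_0$ such that the following holds for all $b\ge b_0$, $\epsilon\in(0,1)$, $\lambda\in[b^{-3},\infty]$ and $\rho\in\mathcal P(B,\delta)$. Put*

$$
N_1=2\Big(1+\frac1L\Big)(1+4\delta)^2\,\frac{\Gamma_\rho(b)}{\delta^2}\Big(\sqrt M+\sqrt{\log(2/\epsilon)}\Big)^2 .
$$

1. *Algorithm 1 draws $O(M)$ frequencies in expectation and keeps $M=(1/2+o(1))d_b$ of them.*
2. *If $N\ge4N_1$, then with probability at least $1-\epsilon$ its output satisfies $\|\hat f_{v,\alpha}-f^*\|_{\mathcal X_\rho}<\delta$. In particular, $\mathbb E[\mathcal R(\hat f_{v,\alpha})-\mathcal R^*]\le\epsilon$.*
3. *If $N\ge N_1$, the rule (7) has expected excess error at most $\epsilon$.*

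If $b<b_0$, the theorem applies after $B$ is increased to $b_0\delta$.

**Theorem 3 (Lower bounds).** *Fix $B$ and let $\delta\to0$. Consider a learner that is given $\rho_{\mathcal X}$. Suppose that it has expected excess error at most $\epsilon$ for every $\rho\in\mathcal P(B,\delta)$ whose marginal is uniform on a compact set.*

1. *If $\epsilon\le\delta^{2D+3}$, then*
$$N\ge(2-o(1))\,\frac{\Gamma(b)}{\delta^2}\log\frac{\delta^{2D+2}}\epsilon .$$
*If the learner instead receives $N$ copies of the quantum state with amplitudes $\sqrt{\rho(x,y)}$, the bound holds with $1-o(1)$ in place of $2-o(1)$.*
2. *Suppose that $\log(1/\epsilon)\ge L^{D+1}$ and that the learner outputs (1) with $M$ frequencies chosen without labels. Then $M\ge(1/2-o(1))d_b$, whatever the value of $N$.*

When $\log(1/\epsilon)\ge L^{D+1}$, both $M$ and $\log(1/\delta)$ are $o(\log(1/\epsilon))$. Hence these two theorems and Proposition 4 give Theorem 1.

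## Appendix A. Degree of freedom and amplification factor

We use four standard facts. For a polynomial $p$, let $|p|_2$ be the Euclidean norm of its monomial coefficients.

**(F1)** For $x\in K$, the multinomial theorem gives

$$
\sum_{|a|=j}e_a(x)^2\le\frac{R^{2j}}{j!},\qquad\sum_{|a|>m}e_a(x)^2\le\frac{R^{2m+2}}{(m+1)!}.
$$

If $\deg p\le m$, then $\|p\,e^{-|x|^2/2}\|_{\mathcal F}\le\sqrt{m!}\,|p|_2$.

**(F2)** Every $f\in\mathcal F$ equals $\int h(v)\varphi_v\,d\tau(v)$ for some $h$ with $\|h\|_{L^2(\tau)}=\|f\|_{\mathcal F}$. By the Cauchy–Schwarz and Hölder inequalities, each derivative of order $j\ge1$ along unit vectors is bounded by

$$\sqrt{(2j-1)!!}\,\|f\|_{\mathcal F}\le j^{j/2}\|f\|_{\mathcal F}.$$

Thus $f$ is real analytic and $\|f\|_{\mathcal F}$-Lipschitz. It is bounded by $\|f\|_{\mathcal F}$ and vanishes at infinity. The RKHS norm is translation invariant.

**(F3)** If $S$ is $K$ or the unit ball, $m\ge1$ and $\deg p\le m$, then $|p|_2\le C^m\|p\|_S$. To see this, expand $p$ in the tensor Chebyshev polynomials of a fixed cube inside $S$.

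**(F4)** (Brudnyi and Ganzburg, 1973.) Let $S\subset\mathbb R^D$ be a convex body, and let $E\subset S$ be measurable with $\operatorname{vol}E\ge\mu\operatorname{vol}S$. If $\deg p\le m$, then

$$
\|p\|_S\le T_m\Big(\frac{1+(1-\mu)^{1/D}}{1-(1-\mu)^{1/D}}\Big)\|p\|_E\le(4D/\mu)^m\|p\|_E ,
$$

where $T_m$ is the Chebyshev polynomial of degree $m$.

Let $\rho_{\mathcal X}\in\mathcal Q$. The set $\{x\in K:|p(x)|\le m\|p\|_\rho\}$ has probability at least $1-m^{-2}$, so its relative volume in $K$ is at least $(1-m^{-2})/A$. By (F4), uniformly over $\mathcal Q$ and over $\deg p\le m$,

$$
\|p\|_K\le e^{(\kappa+o(1))m}\|p\|_\rho\qquad(m\to\infty). \tag{8}
$$

**Proposition 4 (Degree of freedom).** *Uniformly over $\mathcal Q$, as $\lambda\to0$,*
$$d(\lambda)=(1+o(1))\frac{(\ell/\log\ell)^D}{D!},\qquad \ell=\log(e+1/\lambda).$$

*Proof.* Let $G$ be the self-adjoint operator on $\mathcal F$ with $\langle f,Gf\rangle_{\mathcal F}=\|f\|_\rho^2$. It has the same nonzero eigenvalues as $\Sigma$. Fix $\gamma\in(0,1)$.

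Computing the trace in the basis $(e_a)$ and using (F1) gives

$$
d(\lambda)\le J_m+\lambda^{-1}R^{2m+2}/(m+1)! .
$$

For $m=\lceil(1+\gamma)\ell/\log\ell\rceil$, the last term tends to zero.

By (F1), (F3) and (8), every $f\in\mathcal F_m$ satisfies $\|f\|_{\mathcal F}^2\le m!\,C^m\|f\|_\rho^2$. So $G$ has at least $J_m$ eigenvalues of size at least $1/(m!\,C^m)$. For $m=\lfloor(1-\gamma)\ell/\log\ell\rfloor$, this size is $\lambda^{1-\gamma+o(1)}$, and hence $d(\lambda)\ge(1-o(1))J_m$.

Since $J_m\sim m^D/D!$, letting $\gamma\to0$ finishes the proof. ∎

**Proposition 5 (Amplification factor).** *For large $b$,*

$$
c\,\frac L{\log L}\le\log\Gamma(b)\le(4\kappa+o(1))\frac L{\log L}.
$$

*The upper bound is an asymptotic equality if $K$ is a cone, meaning the convex hull of a point and a convex body in a hyperplane.*

*If $\mathcal X_\rho$ is a union of convex bodies of volume at least $c_1$, and the density is at least $c_1$ on it, then $\Gamma_\rho(b)=O(d_b^2)$, with a constant depending also on $c_1$.*

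*Proof.* Fix $\gamma\in(0,1)$.

*Upper bound.* Let $m=\lceil(2+\gamma)L/\log L\rceil$, and let $\|g\|_{\mathcal F}\le b$ and $\|g\|_K\ge1$. By (F1), $\|g-\Pi_mg\|_K\le b^{-\gamma/2+o(1)}$. Write $\Pi_mg=p\,e^{-|x|^2/2}$. Then (8) gives

$$
\tfrac12\le\|p\|_K\le e^{(\kappa+o(1))m}\big(\|g\|_\rho+b^{-\gamma/2+o(1)}\big).
$$

Since $e^{O(m)}=b^{o(1)}$, we obtain $\|g\|_\rho\ge e^{-(\kappa+o(1))m}$. Let $\gamma\to0$.

*Lower bound.* Take an affine function $h$ with $h(K)=[0,1]$, and a point $x_0\in K$ with $h(x_0)=0$. Choose $\theta'\in(0,1)$ so that $E=K\cap\{h\ge\theta'\}$ has volume $\operatorname{vol}K/A$. Let $\rho_{\mathcal X}$ be uniform on $E$.

For $m=\lfloor(2-\gamma)L/\log L\rfloor$, let $g$ be the multiple of

$$
e^{-|x|^2/2}\,T_m\Big(\frac{1+\theta'-2h(x)}{1-\theta'}\Big)
$$

with $g(x_0)=1$. By (F1) and (F3), $\|g\|_{\mathcal F}\le C^m\sqrt{m!}\le b$ for large $b$. On $E$ the argument of $T_m$ lies in $[-1,1]$. Therefore

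$$
\|g\|_\rho\le C\exp\Big(-m\operatorname{arccosh}\frac{1+\theta'}{1-\theta'}\Big).
$$

This proves the lower bound. For a cone, take $h=0$ at the apex and $h=1$ on the base. Then $\theta'=\theta$, and letting $\gamma\to0$ gives equality.

*Regular supports.* Let $\deg p\le m$, and let $|p|$ attain its maximum over $\mathcal X_\rho$ at $x_0$. This point lies in one of the convex bodies, say $S$. Markov's polynomial inequality along segments gives $|p|\ge|p(x_0)|/2$ on $x_0+(S-x_0)/(4m^2)$. Hence $\|p\|_{\mathcal X_\rho}=O(m^D)\|p\|_\rho$. Using this in place of (8) in the upper bound gives $\Gamma_\rho=O(m^{2D})=O(d_b^2)$. ∎

## Appendix B. Required number of random features for uniform approximation

We first show that the frequency distribution is spread over the ball of radius $V$. Related bounds on Gaussian leverage functions are due to Avron et al. (2017).

**Lemma 6 (Spread of the frequencies).** *Let $b$ be large and $\lambda\in[b^{-3},\infty]$. The law $\nu=q_\lambda d\tau$ satisfies $\nu(|v|>V)\le1/4$, and its Lebesgue density is at most $C(\log L)^DV^{-D}$.*

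*Proof.* The eigenvalues of $\Sigma$ sum to $1$, so $d(\lambda)\ge1/(1+\lambda)$. By (3), $q_\lambda\le1+1/\lambda\le e^\ell$. Thus

$$
\nu(|v|>V)\le e^\ell\,2^{D/2}e^{-V^2/4}\le1/4 .
$$

If $\lambda$ is bounded below by a constant, then $q_\lambda$ and $V$ are bounded, and the density bound follows. We may therefore assume that $\lambda$ is small.

For every $h$ in the complexification of $\mathcal F$,

$$
d(\lambda)q_\lambda(v)\le\|h\|_{\mathcal F}^2+\lambda^{-1}\|\varphi_v-h\|_\rho^2. \tag{9}
$$

Indeed, for every $u\in L^2(\rho_{\mathcal X})$,

$$
|\langle u,\varphi_v\rangle_\rho|\le\langle u,\Sigma u\rangle_\rho^{1/2}\|h\|_{\mathcal F}+\|u\|_\rho\|\varphi_v-h\|_\rho .
$$

Applying Cauchy–Schwarz to the right side and taking $u=(\Sigma+\lambda)^{-1}\varphi_v$ gives (9).

Let $H_a$ be the Hermite polynomials, orthonormal in $L^2(\tau)$. Their generating function and Mehler's formula give, for $0<r<1$,

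$$
\varphi_v=\sum_ai^{|a|}H_a(v)e_a,\qquad
\sum_ar^{|a|}H_a(v)^2=\frac{e^{r|v|^2/(1+r)}}{(1-r^2)^{D/2}}\le\frac{e^{|v|^2/2}}{(1-r)^{D/2}} .
$$

Let $h$ be the first series truncated at degree $m=\lceil\ell\rceil+1$. Taking $r=1-1/m$ gives $\|h\|_{\mathcal F}^2\le4m^{D/2}e^{|v|^2/2}$. Taking $r=1/2$, and using Cauchy–Schwarz and (F1), gives

$$
\|\varphi_v-h\|_K^2\le2^{D/2}e^{|v|^2/2}\sum_{j>m}\frac{(2R^2)^j}{j!}\le Ce^{|v|^2/2}e^{-m}\le C\lambda e^{|v|^2/2}.
$$

By (9), the density of $\nu$ is at most $C\ell^{D/2}/d(\lambda)$. By Proposition 4, this is at most $C(\log\ell)^D\ell^{-D/2}$. Finally, $\ell=O(L)$ and $V=\Theta(\sqrt\ell)$. ∎

**Proposition 7 (Uniform approximation).** *For large $b$, each batch in Step 1 succeeds with probability at least $1/2$. For every possible outcome of Steps 1 and 2,*

$$
\|f-\Psi f\|_K\le(\sigma/b)\,\|f\|_{\mathcal F}\qquad\text{for all }f\in\mathcal F. \tag{10}
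$$

*Moreover, $J_n\le2M$ and $M=(1/2+o(1))d_b$.*

*Proof.* *Counting.* Adding $1$ to the first coordinate maps the odd-degree indices with $|a|<n$ injectively into the even-degree indices with $|a|\le n$. It misses only the $O(n^{D-1})$ indices whose first coordinate is zero. Hence $J_n\le2M\le J_n+O(n^{D-1})$, and $J_n=(1+o(1))d_b$.

*Step 1.* For a unit vector $z\in\mathbb R^M$, put

$$S_z=\{v:|v|\le V,\ |z\cdot\Phi(v)|\ge\sigma\}.$$

We claim that $\nu(S_z)\ge1/2$. Otherwise, by Lemma 6, the inequality $|z\cdot\Phi|<\sigma$ holds on a subset of the ball $\{|v|\le V\}$ of relative volume at least $c(\log L)^{-D}$. Rescale to the unit ball and apply (F3) and (F4). This gives

$$
1\le\big(C(\log L)^D\big)^n\sigma=\exp\Big(O\Big(\frac{L\log\log L}{\log L}\Big)-\frac L{\sqrt{\log L}}\Big),
$$

which is false for large $L$.

Within the fixed ball, each $S_z$ is the preimage under $\Phi$ of a union of two halfspaces of $\mathbb R^M$. The family therefore has VC dimension $O(M)$. By the net theorem of Haussler and Welzl (1987), $C_0M$ independent draws meet every member of measure at least $1/2$, with probability at least $1/2$. On this event $|Wz|\ge\sigma$ for all unit $z$, so the batch succeeds.

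*Step 2.* Suppose that $W$ has $m>M$ rows $W_i$ and that $G=W^\top W$ is invertible. Put $h_i=W_i^\top G^{-1}W_i\le1$. If $h_i<1$, deleting row $i$ increases $\operatorname{Tr}G^{-1}$ by

$$
|G^{-1}W_i|^2/(1-h_i).
$$

Over all rows, the numerators sum to $\operatorname{Tr}G^{-1}$ and the denominators sum to $m-M$. So some deletion multiplies the trace by at most $(m-M+1)/(m-M)$. These factors telescope to at most $M_0$. The final trace is thus at most $M_0M/\sigma^2$, and $\|W^{-1}\|\le M_0/\sigma$.

Now multiply row $m$ of $W'$ by the first coordinate of $v_m/V$, which has modulus at most $1$. The result consists of distinct columns of $W$. Therefore $W'$ has full column rank, and $\|W'^+\|\le M_0/\sigma$ as well.

*Approximation.* Let $x\in K$. The Taylor polynomials of degree $n$ of $(\cos(v_m\cdot x))_m$ and $(\sin(v_m\cdot x))_m$ are obtained by applying $W$ and $W'$ to the even and odd parts of the vector

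$$\big((-1)^{\lfloor|a|/2\rfloor}V^{|a|}x^a/a!\big)_{|a|\le n}.$$

Each remainder is at most $(VR)^{n+1}/(n+1)!$. Hence

$$
\Big|\psi_a(x)-\frac{x^a}{a!}\Big|\le V^{-|a|}\,\frac{M_0\sqrt M}\sigma\cdot\frac{(VR)^{n+1}}{(n+1)!}.
$$

Use (F2) to bound both $\partial^af(0)$ and the Taylor remainder of $f$. Since $V$ and $\sqrt{n+1}$ are at most $C\sqrt L$,

$$
\|f-\Psi f\|_K\le\Big(1+\frac{J_nM_0\sqrt M}\sigma\Big)\frac{(C\sqrt L)^{n+1}}{(n+1)!}\,\|f\|_{\mathcal F}.
$$

By the choice of $n$,

$$
\log\frac{(n+1)!}{(C\sqrt L)^{n+1}}\ge(n+1)\Big(\frac{\log L}2-O(\log\log L)\Big)\ge L+(1-o(1))\frac L{(\log L)^{1/4}} .
$$

The last term dominates $2\log(1/\sigma)+O(\log L)$, which proves (10). ∎

The derivatives of $e_a$ at $0$ of order less than $|a|$ vanish, so $\Psi=\Psi\Pi_n$. Applying (10) to $f$ and to $f-\Pi_nf$ gives

$$
\|f-\Psi f\|_K\le\sigma\delta,\qquad\|f-\Pi_nf\|_K\le\sigma\delta\qquad\text{whenever }\|f\|_{\mathcal F}\le B. \tag{11}
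$$

## Appendix C. From the empirical norm to the supremum norm

In Appendices C and D we condition on the frequencies. Put

$$
w=\frac\delta{\sqrt{\Gamma_\rho(b)}},\qquad t_1=\sqrt{2/N_1}\,(\sqrt M+\sqrt s)=\frac w{(1+4\delta)\sqrt{1+1/L}} .
$$

**Proposition 8 (Empirical control of the supremum norm).** *Let $b$ be large and $N\ge N_1$. With probability at least $1-\epsilon/2$, every $g\in\mathcal F_n$ with $\|g\|_{\mathcal F}\le B$ and $\|\Psi g\|_N\le t_1+2\sigma\delta$ satisfies $\|g\|_{\mathcal X_\rho}<(1-2\sigma)\delta$.*

*Proof.* *Comparison of norms.* Let $\zeta=w^2/B^2$. For $g\in\mathcal F$ and $x\in\mathcal X_\rho$,

$$
g(x)^2\le\Gamma_\rho\big(\|g\|_\rho^2+\zeta\|g\|_{\mathcal F}^2\big). \tag{12}
$$

If $\|g\|_{\mathcal F}\le b|g(x)|$, the first term suffices by (4). Otherwise the second term suffices, because $\Gamma_\rho\zeta=b^{-2}$.

Let $e(x)=(e_a(x))_{|a|\le n}$ and $H=\mathbb E[e(X)e(X)^\top]+\zeta I$. The matrices

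$$H^{-1/2}\big(e(x_i)e(x_i)^\top+\zeta I\big)H^{-1/2}$$

are independent and positive semidefinite, with mean $I$. By (12), their norms are at most $\Gamma_\rho+1\le2\Gamma_\rho$. By the matrix Chernoff bound (Tropp, 2012), their average is at least $(1-u)I$, except with probability $J_n\exp(-Nu^2/(4\Gamma_\rho))$.

Take $u=2\delta/(1+4\delta)$. Then

$$Nu^2/(4\Gamma_\rho)\ge2(\sqrt M+\sqrt s)^2\ge\log J_n+s,$$

so the exceptional probability is at most $\epsilon/2$. Outside the exceptional event, let $g$ be as in the statement. By (11),

$$
(1-u)\|g\|_\rho^2\le\|g\|_N^2+u\zeta B^2\le(t_1+3\sigma\delta)^2+uw^2. \tag{13}
$$

*Excluding a large value.* Suppose, after changing the sign of $g$ if necessary, that $g(x)\ge(1-2\sigma)\delta$ for some $x\in\mathcal X_\rho$. Put

$$
g'=(1-4\sigma/b)\,g+4\sigma\delta\,k(x,\cdot).
$$

Then $\|g'\|_{\mathcal F}\le B$, and $g'(x)\ge\delta$ because $b\ge2$. By (4), $\|g'\|_\rho\ge w$. Hence

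$$\|g\|_\rho\ge(1-4\beta)w,\qquad\text{where }\beta=\sigma\delta/w=\sigma\sqrt{\Gamma_\rho}.$$

Proposition 5 and the choice of $\sigma$ give $\beta=o(1/L)$.

Note that $t_1/w=(1-2u)/\sqrt{1+1/L}\le1$. Dividing (13) by $w^2$ gives, for $\beta\le1/9$,

$$
1-u-8\beta\le\frac{1-2u}{1+1/L}+7\beta+u .
$$

This says that $(1-2u)/(L+1)\le15\beta$. Since $1-2u=1/(1+4\delta)\ge1/5$, it contradicts $\beta=o(1/L)$. ∎

## Appendix D. Proof of Theorem 2

Part 1 follows from Proposition 7.

Let $\xi_i=y_i-f^*(x_i)$. Given the inputs, these variables are independent and centered, and each lies in an interval of length $2$. Hoeffding's lemma gives $\mathbb E\,e^{z\cdot\xi}\le e^{|z|^2/2}$ for all $z\in\mathbb R^N$. For such a vector and an orthogonal projection of rank at most $J$, Hsu et al. (2012) show that

$$
|P\xi|^2\le J+2\sqrt{Js}+2s\le(\sqrt J+\sqrt{2s})^2
$$

with probability at least $1-e^{-s}$. We apply this with $J=2M$ and $e^{-s}=\epsilon/2$. Since

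$$
Py-\Psi\Pi_nf^*=P\xi+P(f^*-\Psi f^*),
$$

(11) then gives $\Pi_nf^*\in\mathcal C$. From now on, assume this event and the event of Proposition 8. Together they have probability at least $1-\epsilon$.

*Part 2.* Put $g=\Pi_nf^*-\tilde f$. As $\tilde f$ is the projection of $0$ onto the convex set $\mathcal C$, we have $\langle\tilde f,g\rangle_{\mathcal F}\ge0$. Therefore

$$
\|g\|_{\mathcal F}^2\le\|\Pi_nf^*\|_{\mathcal F}^2-\|\tilde f\|_{\mathcal F}^2\le B^2 .
$$

For $N\ge4N_1$, we also have $\|\Psi g\|_N\le2t\le t_1+2\sigma\delta$. Proposition 8 and (11) give

$$
\|f^*-\Psi\tilde f\|_{\mathcal X_\rho}\le\|f^*-\Psi f^*\|_K+\|\Psi g-g\|_K+\|g\|_{\mathcal X_\rho}<\delta .
$$

By the low-noise condition, $\Psi\tilde f$ has the sign of $f^*$ almost surely. The excess error is thus zero on our event, and it is at most $1$ otherwise.

*Part 3.* Let $x\in\mathcal X_\rho$. If $f^*(x)>\delta$, then $\Pi_nf^*$ is a witness in (7), by (11). So the prediction is $+1$.

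If $f^*(x)<-\delta$, suppose that a witness $f$ exists, and put $g=(f-\Pi_nf^*)/2$. Then

$$
\|g\|_{\mathcal F}\le B,\qquad\|\Psi g\|_N\le t\le t_1+\sigma\delta,\qquad g(x)\ge(1-\sigma)\delta .
$$

This contradicts Proposition 8, so the prediction is $-1$. The excess error is again zero on our event. ∎

## Appendix E. Lower bound on the number of labeled examples

We prove part 1 of Theorem 3. In Appendices E and F, $B$ is fixed, constants may depend on it, and $\delta$ is small. Put $w=\delta/\sqrt{\Gamma(b)}$. By Proposition 5, $w=\delta^{1+o(1)}$.

*A nearly extremal function.* By (4), there are $\mu\in\mathcal Q$, $g_0\in\mathcal F$ and $x'\in K$ with

$$\|g_0\|_{\mathcal F}\le B,\qquad g_0(x')\ge\delta,\qquad\|g_0\|_{L^2(\mu)}\le(1+\delta)w.$$

The function $(1-2\sqrt\delta)g_0+3\delta^{3/2}k(x',\cdot)$ is at least $(1+\sqrt\delta)\delta$ at $x'$. Multiplying it by a scalar of modulus at most $1$, we obtain $g\in\mathcal F$ and $x_0\in K$ with

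$$
\|g\|_{\mathcal F}\le(1-\sqrt\delta)B,\qquad g(x_0)=\|g\|_K=(1+\sqrt\delta)\delta,\qquad\|g\|_{L^2(\mu)}\le(1+o(1))w .
$$

*The marginal.* Define

$$K'=\{x\in K:|x-x_0|\ge\delta^{1/8}\},\qquad U=\{x\in K:|x-x_0|\le\delta^2\}.$$

For small $\delta$, we have $\operatorname{vol}K'>\operatorname{vol}K/A$. By (F2), $g$ is analytic and nonconstant, so the level sets of $|g|$ have measure zero. We can therefore choose a sublevel set $E$ of $|g|$ in $K'$ with volume exactly $\operatorname{vol}K/A$.

The uniform law on $E$ minimizes the mean of $g^2$ among all laws in $\mathcal Q$ supported in $K'$. One such law is obtained from $\mu$ by moving its mass outside $K'$ into $K'$, respecting the density bound. The moved mass is $O(\delta^{D/8})$. Thus the mean of $g^2$ on $E$ is at most

$$
(1+o(1))w^2+O(\delta^{2+D/8})=(1+o(1))w^2 .
$$

Let $\rho_{\mathcal X}$ be uniform on the compact set $E\cup U$. It belongs to $\mathcal Q$. By convexity, $U$ contains $x_0+\delta^2(K-x_0)/(2R)$. Hence

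$$
\rho_{\mathcal X}(U)=\Theta(\delta^{2D}),\qquad\|g\|_\rho^2\le(1+o(1))w^2 .
$$

*The two hypotheses.* Put

$$
f_0(x)=\frac{\sqrt\delta\,B}{\sqrt{2D}}\,|x-x_0|^2\,k(x,x_0),\qquad f_\pm=f_0\pm g .
$$

Expansion in the basis $(e_a)$ shows that $|x|^2e^{-|x|^2/2}$ has RKHS norm $\sqrt{2D}$. By translation invariance, $\|f_0\|_{\mathcal F}=\sqrt\delta B$. So $\|f_\pm\|_{\mathcal F}\le B$ and $\|f_\pm\|_K=o(1)$.

On $E$ we have $f_0\ge c\,\delta^{3/4}>3\delta$, so $f_\pm>\delta$. On $U$, the Lipschitz bound gives

$$
\pm f_\pm\ge\delta+\delta^{3/2}-B\delta^2>\delta .
$$

Let $\rho_+,\rho_-,\rho_0$ have marginal $\rho_{\mathcal X}$ and regression functions $f_+,f_-,f_0$. Then $\rho_\pm\in\mathcal P(B,\delta)$, and their optimal labels on $U$ are opposite.

*Reduction to testing.* Run the learner, draw a fresh point from $\rho_{\mathcal X}$ conditioned on $U$, and output its predicted label. This tests $\rho_+$ against $\rho_-$, with each error probability at most $\epsilon/(\delta\rho_{\mathcal X}(U))$. For small $\delta$, the sum $\mathcal E$ of the two error probabilities therefore satisfies

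$$
2\mathcal E\le\epsilon/\delta^{2D+2}. \tag{14}
$$

*Classical examples.* We have $d\rho_\pm/d\rho_0=1\pm Z$, where $Z=yg(x)/(1+yf_0(x))$. Writing $\mathbb E_0$ for expectation under $\rho_0$,

$$
\mathbb E_0Z=0,\qquad|Z|\le4\delta,\qquad\mathbb E_0Z^2=\mathbb E\frac{g^2}{1-f_0^2}\le(1+o(1))w^2 .
$$

Under $\rho_0^{\otimes N}$, each sum $S_\pm=\sum_{i=1}^N\log(1\pm Z_i)$ has mean at least $-(1/2+o(1))Nw^2$ and variance at most $(1+o(1))Nw^2$. The Neyman–Pearson lemma and Jensen's inequality give

$$
\mathcal E\ge\mathbb E_0\,e^{\min(S_+,S_-)}\ge e^{\mathbb E_0\min(S_+,S_-)}\ge\exp\Big(-\big(\tfrac12+o(1)\big)Nw^2-3\sqrt{Nw^2}\Big).
$$

In the last step, we bounded the expected minimum from below by the smaller mean minus the two standard deviations. With (14), this yields

$$
\big(\tfrac12+o(1)\big)Nw^2+3\sqrt{Nw^2}\ge\log(\delta^{2D+2}/\epsilon).
$$

The right side is at least $\log(1/\delta)$, which tends to infinity. The square-root term is therefore negligible, and the classical bound follows.

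*Quantum examples.* The two states have inner product

$$\mathbb E_0\sqrt{1-Z^2}\ge1-(1/2+o(1))w^2.$$

For two pure states with inner product $r\ge0$, the two error probabilities of any measurement sum to at least $1-\sqrt{1-r^2}\ge r^2/2$ (Helstrom, 1976). Applying this to $N$ copies gives $2\mathcal E\ge\exp(-(1+o(1))Nw^2)$. Now use (14). ∎

## Appendix F. Lower bound on the number of random features

We prove part 2 of Theorem 3. Fix $\gamma\in(0,1)$, and let $m=\lfloor(2-\gamma)L/\log L\rfloor$. We construct one marginal under which all sign patterns on $J_m$ small balls occur.

Choose $z$ in the interior of $K$. Choose a constant $h>0$ so small that the ball of radius $2h$ about $z$ lies in $K$, and

$$E=\{x\in K:|x^{(1)}-z^{(1)}|\ge2h\}$$

has volume at least $\operatorname{vol}K/A$. Superscripts denote coordinates.

For $|a|\le m$, put $z_a=z+ha/m$. With $\omega=m(x-z)/h$, define

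$$
p_a(x)=\binom{m-\sum_j\omega^{(j)}}{m-|a|}\prod_{j=1}^D\binom{\omega^{(j)}}{a_j},\qquad
p_*(x)=\prod_{j=0}^m\Big(x^{(1)}-z^{(1)}-\frac{hj}m\Big).
$$

The polynomial $p_a$ has degree $m$, equals $1$ at $z_a$, and vanishes at the other nodes. Since $|\binom rj|\le(|r|+j)^j/j!\le e^{|r|+j}$, we have $\|p_a\|_K\le C^m$. The polynomial $p_*$ vanishes at all nodes, and $|p_*|\ge h^{m+1}$ on $E$.

For each sign vector $\chi\in\{\pm1\}^{J_m}$, put

$$
f_\chi(x)=\delta\,e^{-|x|^2/2}\Big(2\sum_{|a|\le m}\chi_ae^{|z_a|^2/2}p_a(x)+C_1^m\,p_*(x)\Big).
$$

For a large constant $C_1$, we have $|f_\chi|>\delta$ on $E$. For small $\delta$, (F1) and (F3) give

$$
\|f_\chi\|_K\le\delta C^m<1,\qquad\|f_\chi\|_{\mathcal F}\le\delta C^m\sqrt{(m+1)!}=\delta\,b^{1-\gamma/2+o(1)}\le B .
$$

Also $f_\chi(z_a)=2\delta\chi_a$. By the Lipschitz bound, $\chi_af_\chi>\delta$ on the closed ball $U_a$ of radius $\delta^2$ about $z_a$.

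For small $\delta$, these balls lie in $K$ and are disjoint from each other and from $E$. Let $\rho_{\mathcal X}$ be uniform on $E\cup\bigcup_aU_a$. Each $f_\chi$ then defines a member of $\mathcal P(B,\delta)$ with this same marginal.

Draw $\chi$ uniformly. The learner's frequencies are chosen without labels, so they are independent of $\chi$. Condition on them, and suppose that $2M<J_m$. The functions (1) form a linear space of dimension at most $2M$, so their signs cannot shatter $J_m$ points.

Consequently, for each shift $x$ with $|x|\le\delta^2$, some sign pattern on the points $\{z_a+x\}$ is unattainable. With probability at least $2^{-J_m}$, the learner misclassifies one of these points. Integrating over $x$ shows that the expected excess error, averaged over $\chi$, is at least

$$
c\,\delta^{2D+1}2^{-J_m}=\exp(-O(L^D))>\exp(-L^{D+1})\ge\epsilon .
$$

This contradicts the learner's guarantee. Therefore $2M\ge J_m=((1-\gamma/2)^D+o(1))\,d_b$. Letting $\gamma\to0$ completes the proof. ∎
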